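\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\bv}{{\bm{v}}}
\newcommand{\bvs}{{\bm{v}^*}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\title{HetDAPAC from One Masked Table:\\ A Short Proof of Both Achievability Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\vspace*{-1.2cm}

\begin{abstract}
In heterogeneous distributed attribute-based private access control (HetDAPAC), each of $D$ dedicated servers verifies one sensitive attribute of a user, taking one of $K$ values, and a central server verifies the public attributes. The servers share randomness and do not collude. A user who follows the protocol must obtain the record indexed by its attributes and nothing else, while no server learns any further attribute. Meel and Ulukus achieved the rate $\frac{1}{K+1}$ with one scheme and, for $D\geq 3$, the rate $\frac{D+1}{2KD}$ with a second, more involved scheme whose downloads are better balanced. We derive both theorems, with their load ratios and within their budgets of common randomness, from a single identity. We take the queries of Sun and Jafar's symmetric private information retrieval scheme, in which one server, the \emph{hub}, receives a random array and the others receive shifts of it. Every answer is then a partial sum of one uniformly random table, plus at most one desired symbol. The first theorem follows by making the central server the hub, and the second by letting each server be the hub once. The proof uses no permutations, sub-packet assignment rules or combinatorial designs, and decoding has zero error over every finite field.
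\end{abstract}

\section{Introduction}
Attribute-based systems release a record only to users who hold the attributes attached to it \cite{sahai}. When several authorities share the work of verification \cite{chase}, none of them needs to see all the attributes of a user. Jafarpisheh, Mirmohseni and Maddah-Ali \cite{dapac} gave this requirement an information-theoretic form, called distributed attribute-based private access control (DAPAC), and achieved the rate $\frac{1}{2K}$ for attributes with $K$ values.

Meel and Ulukus \cite{hetisit,het} introduced the heterogeneous variant, HetDAPAC, where only $D$ of the $N$ attributes are sensitive and a central server handles the others. Their main result is that the rate $\frac{1}{K+1}$ becomes achievable \cite[Theorem~1]{het}. Most of the download then comes from the central server, and they spread it more evenly with a second scheme of rate $\frac{D+1}{2KD}$, for $D=3$ in \cite{hetisit} and for all $D\geq 3$ in \cite[Theorem~2]{het}. We know of no other proofs of these results. Both schemes permute the sub-packets of every message, assign them to message groups, and attach a coefficient vector to each group. The second also separates the pairs of dedicated servers into two classes using a $1$-$(D,2,2)$ design, orients the design, applies different assignment rules to the two classes, and decodes in two stages.

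Our construction draws on several earlier ideas. The queries are those of the symmetric private information retrieval (SPIR) scheme of Sun and Jafar \cite[Section~4.1.1]{spir}; sending a random vector and unit shifts of it goes back to \cite{chor,shah}. Protecting the database with randomness shared by the servers is due to \cite{gertner}, and our secrecy proof extends the one in \cite{spir} from one masked symbol to a table. The sets over which we sum, with one or two attributes fixed, are those of \cite{hetisit} and \cite{dapac}, respectively. Matching one central answer against the sum of $K$ dedicated answers, with masks that add up accordingly, comes from the second scheme of \cite{hetisit,het}.

\textbf{Our contributions:} We prove both theorems of \cite{het} with one scheme. The change that makes this possible is to attach coefficients and masks to \emph{individual messages} rather than to message groups. Answers over overlapping sets are then consistent automatically, so there is nothing to align. Attribute privacy and database secrecy each take a few lines, and hold whichever sets are used. For the first theorem we download over the same sets as \cite{het}, but the permutations and the assignment of sub-packets to groups disappear. The larger saving is in the second theorem, which reduces to running the same scheme $D+1$ times with the roles of the servers rotated. As a by-product, some downloaded symbols are seen to be redundant, and removing them raises the rates. We use no result of the cited papers.

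Section~\ref{sec:model} recalls the model and Section~\ref{sec:results} states the results. Sections~\ref{sec:first} and~\ref{sec:second} contain the proofs, and Section~\ref{sec:conclusion} concludes.

\section{Background and System Model}\label{sec:model}

\subsection{DAPAC System}
Write $[K]=\{1,\ldots,K\}$, where $K\geq 2$. A user has $N$ attributes, each in $[K]$. The message set $\cW$ contains one message for each of the $K^N$ attribute vectors. Each message consists of $L$ symbols of a finite field $\F$, and the messages are independent of one another and of the user's attributes. The servers do not collude. They share a string $\cS$ of independent uniform symbols of $\F$, which is hidden from the user and independent of the messages and the attributes. Entropies are measured in $q$-ary units. In DAPAC there are $N$ servers, and server $n$ verifies attribute $n$ and answers using only the messages that agree with it.

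\subsection{HetDAPAC System}
An $(N,D,K)$ HetDAPAC system \cite{het} has dedicated servers $1,\ldots,D$ and a central server $D+1$. It operates in two phases.

\subsubsection{Verification Phase}
The central server verifies the last $N-D$ attributes and announces them to the other servers. We condition on these attributes throughout and drop them from the notation. The messages that agree with them are written $W_\bv$, $\bv\in\cG:=[K]^D$, and the user's sensitive attributes are $\bvs=(k_1,\ldots,k_D)$. Dedicated server $n$ verifies, and thus learns, $k_n$.

\subsubsection{Message Retrieval Phase}
Define the \emph{slices}
\begin{align}
    \cU(n,k)=\{\bv\in\cG : v_n=k\},\qquad n\in[D],\ k\in[K].
\end{align}
The messages accessible at server $n$ are those indexed by $\cG_n$, where $\cG_n=\cU(n,k_n)$ for $n\in[D]$ and $\cG_{D+1}=\cG$. The user generates queries independently of $\cW$, and the query $Q_n$ to server $n$ may refer only to messages accessible there. Server $n$ computes its answer $A_n$ from $Q_n$, its accessible messages and $\cS$. A scheme is feasible if
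\begin{align}
    \text{[Correctness]}\quad & H(W_\bvs \mid Q_{[1:D+1]},A_{[1:D+1]})=0, \label{eq:correct}\\
    \text{[Attribute Privacy]}\quad & I(Q_n;\bvs\mid k_n,\cW,\cS)=0,\quad n\in[D], \label{eq:priv1}\\
    & I(Q_{D+1};\bvs\mid \cW,\cS)=0, \label{eq:priv2}\\
    \text{[Database Secrecy]}\quad & I(\cW\setminus W_\bvs;\, Q_{[1:D+1]},A_{[1:D+1]})=0, \label{eq:secret}
\end{align}
where \eqref{eq:correct} and \eqref{eq:secret} are required for every value of $\bvs$. As in \cite{het}, these conditions concern the prescribed queries, i.e., the user follows the protocol.

If the user downloads $d$ symbols from each dedicated server and $c$ symbols from the central server, then the \emph{rate} and the \emph{load ratio} are
\begin{align}
    R=\frac{L}{Dd+c},\qquad \ell=\frac{d}{c}.
\end{align}

\section{Results}\label{sec:results}
The following are Theorems 1 and 2 of Meel and Ulukus \cite{het}. We prove them over every finite field.

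\begin{theorem}\label{thm1}
Every $(N,D,K)$ HetDAPAC system has a feasible scheme with
\begin{align}
    R=\frac{1}{K+1},\qquad \ell=\frac{1}{KD},\qquad H(\cS)\leq KL.
\end{align}
\end{theorem}

\begin{theorem}\label{thm2}
Every $(N,D,K)$ HetDAPAC system with $D\geq 3$ has a feasible scheme with
\begin{align}
    R=\frac{D+1}{2KD},\qquad \ell=\frac{D-1}{D},\qquad H(\cS)\leq \frac{D-1}{D+1}K^2L.
\end{align}
\end{theorem}

\begin{remark}
In \cite{het}, the randomness conditions are written as $H(\cS)\geq KL$ and $H(\cS)\geq\frac{D-1}{D+1}K^2L$. They specify how much randomness must be available to run the schemes, and are not converse bounds. We express the same conditions by bounding the amount consumed.
\end{remark}

\begin{remark}
The theorems leave the message length free and do not charge for upload. We take $L=D$ in Theorem~\ref{thm1}, as in \cite{het}, and $L=D(D+1)$ in Theorem~\ref{thm2}, which is twice the sub-packetization of \cite{het}. Our queries also contain more coefficients. On the other hand, our decoder only adds and subtracts. The second decoder of \cite{het}, as written, divides by an entry of a uniformly random vector, and that entry vanishes with probability $1/q$.
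\end{remark}

\begin{remark}\label{rem:better}
Removing redundant symbols gives strictly higher rates, at different load ratios. For $D\geq 2$, the scheme for Theorem~\ref{thm1} yields
\begin{align}\label{eq:better1}
    R=\frac{D}{KD+1},\qquad \ell=\frac{1}{KD-D+1}.
\end{align}
For $D\geq 3$, the scheme for Theorem~\ref{thm2} yields
\begin{align}\label{eq:better2}
    R=\frac{D(D+1)}{2KD^2-(D^2-2D-1)},\qquad \ell=\frac{2K(D-1)-(D-3)}{2KD-(D-1)}.
\end{align}
\end{remark}
Remark~\ref{rem:better} is proved in Section~\ref{sec:better} and is not needed for the theorems.

\section{Proof of Theorem~\ref{thm1}: The Masked Table}\label{sec:first}
A small case shows the idea.

\begin{example}
Let $D=K=L=2$ and $\bvs=(1,2)$. Give each of the four messages a random coefficient vector $h_\bv$ and a random mask $s_\bv$, and arrange the symbols $X_\bv=h_\bv^TW_\bv+s_\bv$ in a $2\times 2$ table. The central server returns the two row sums and the two column sums. Server $n\in\{1,2\}$ receives the coefficients of its own messages, with the $n$th entry of $h_{12}$ increased by one, and sums over its row or column. Its answer is
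\begin{align*}
    A_1=X_{11}+X_{12}+W_{12}(1)\qquad\text{or}\qquad A_2=X_{12}+X_{22}+W_{12}(2).
\end{align*}
Two subtractions give $W_{12}$, and all else that the user receives comes from a uniformly random table. The rate is $\frac{2}{6}=\frac{1}{K+1}$.
\end{example}

\subsection{Proposed Scheme}\label{sec:scheme}
One \emph{round} of the scheme retrieves $D$ symbols, so let $L=D$. Publicly fix a server $j\in[D+1]$, called the \emph{hub}. Assign the $D$ standard unit vectors of $\F^D$ to the other $D$ servers, writing $e_n$ for the one assigned to server $n$, and set $e_j=0$. Thus, the symbols of $W_\bv$ are $e_n^TW_\bv$, $n\neq j$.

\subsubsection{Query Construction}
The user draws a uniform array $h=(h_\bv)_{\bv\in\cG}$ with entries $h_\bv\in\F^D$, independently of everything else. Server $n$ receives $Q_n=(Q_{n,\bv})_{\bv\in\cG_n}$, where
\begin{align}\label{eq:query}
    Q_{n,\bv}=h_\bv+\one\{\bv=\bvs\}\,e_n.
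\end{align}

\subsubsection{Answer Generation}
Let $(s_\bv)_{\bv\in\cG}$ be a uniform array with entries in $\F$, independent of $(\bvs,\cW,h)$. The \emph{mask} of a set $B\subseteq\cG$ is $s(B)=\sum_{\bv\in B}s_\bv$. For $B\subseteq\cG_n$, define
\begin{align}\label{eq:answer}
    A_n(B)=\sum_{\bv\in B}Q_{n,\bv}^TW_\bv+s(B).
\end{align}
Server $n$ returns $A_n(B)$ for each $B$ in a list, specified below, that depends only on the attributes it knows.

The servers need only the masks of the listed sets, which are linear forms in the $s_\bv$. We let $\cS$ be a basis of the span of these forms, taken over all servers and all values of $\bvs$. Linearly independent forms in a uniform array take independent uniform values, so $\cS$ is as the model requires, and $H(\cS)$ is the dimension of the span.

Define the \emph{masked table} $X=(X_\bv)_{\bv\in\cG}$ by $X_\bv=h_\bv^TW_\bv+s_\bv$. Substituting \eqref{eq:query} in \eqref{eq:answer} gives
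\begin{align}\label{eq:key}
    \boxed{\;A_n(B)=\sum_{\bv\in B}X_\bv+\one\{\bvs\in B\}\,e_n^TW_\bvs.\;}
\end{align}
The next three arguments apply to every hub and all lists.

\paragraph{Correctness} If $\bvs\in B\subseteq\cG_n\cap\cG_j$, then \eqref{eq:key} and $e_j=0$ give
\begin{align}\label{eq:decode}
    A_n(B)-A_j(B)=e_n^TW_\bvs.
\end{align}
Hence \eqref{eq:correct} holds provided that, for each $n\neq j$, the user knows $A_n(B)$ and $A_j(B)$ for some such $B$.

\paragraph{Attribute Privacy} Given $(\bvs,\cW,\cS)$, the query $Q_n$ is a translate of a uniform array, so it is uniform on $(\F^D)^{\cG_n}$. This distribution depends only on $k_n$ if $n\in[D]$, and is fixed if $n=D+1$. This proves \eqref{eq:priv1} and \eqref{eq:priv2}.

\paragraph{Database Secrecy} Fix $\bvs$. Given $(h,\cW)$, the table $X$ is a translate of $(s_\bv)_{\bv\in\cG}$, so it is uniform. Hence $(h,X)$ is independent of $\cW$. As the messages are independent, $(h,X,W_\bvs)$ is independent of $\cW\setminus W_\bvs$. By \eqref{eq:query} and \eqref{eq:key}, all queries and answers are functions of this triple. This proves \eqref{eq:secret}.

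\subsection{The Central Server as Hub}\label{sec:central}
Take $j=D+1$. The central server lists all $KD$ slices, and dedicated server $n$ lists its own slice $\cU(n,k_n)$. Then \eqref{eq:decode} applies with $B=\cU(n,k_n)$, so the scheme is feasible. It has $d=1$ and $c=KD$, and uses $KD$ masks. Therefore,
\begin{align}
    R=\frac{D}{D+KD}=\frac{1}{K+1},\qquad \ell=\frac{1}{KD},\qquad H(\cS)\leq KD=KL.
\end{align}
This proves Theorem~\ref{thm1}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm2}: Rotating the Hub}\label{sec:second}
We keep the scheme of Section~\ref{sec:scheme} and change only the hub and the lists. A dedicated hub $j$ can sum only within its slice $\cU(j,k_j)$. The other servers do not know $k_j$, so they answer once for each of its $K$ values.

\subsection{A Dedicated Server as Hub}\label{sec:dedicated}
Fix $j\in[D]$. For $m\in[D]\setminus\{j\}$ and $a,b\in[K]$, define the \emph{cell} $\cC_m(a,b)=\cU(j,a)\cap\cU(m,b)$. For each $m$, the cells $\cC_m(a,1),\ldots,\cC_m(a,K)$ partition $\cU(j,a)$. Thus, any function $f$ on the subsets of $\cU(j,a)$ that is additive over disjoint unions satisfies
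\begin{align}\label{eq:total}
    f(\cU(j,a))=\sum_{b=1}^K f(\cC_m(a,b)),\qquad m\in[D]\setminus\{j\}.
\end{align}
Since $D\geq 3$, we can fix distinct $m',m''\in[D]\setminus\{j\}$. Let $\cP$ consist of all pairs $(m,b)$ except $(m'',K)$, so that $|\cP|=K(D-1)-1$. The values $f(\cC_m(a,b))$, $(m,b)\in\cP$, linearly determine every term in \eqref{eq:total}: the equation for $m'$ gives the left side, and the equation for $m''$ then gives the omitted value.

The lists are as follows:
\begin{itemize}
    \item The hub lists the $K(D-1)-1$ cells $\cC_m(k_j,b)$, $(m,b)\in\cP$.
    \item Each dedicated server $m\neq j$ lists the $K$ cells $\cC_m(a,k_m)$, $a\in[K]$.
    \item The central server lists the $K$ slices $\cU(j,a)$, $a\in[K]$.
\end{itemize}
Each list involves only accessible messages and depends only on attributes known to its server.

Taking $f=A_j$ and $a=k_j$ in \eqref{eq:total}, the user obtains $A_j(B)$ for the hub's slice and all its cells. So \eqref{eq:decode} applies with $B=\cC_m(k_j,k_m)$ for dedicated server $m$, and with $B=\cU(j,k_j)$ for the central server. The round is therefore feasible. Taking $f=s$ for each $a\in[K]$ shows that $K|\cP|$ masks span all the masks used.

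\subsection{Time-Sharing}\label{sec:sharing}
Let $L=D(D+1)$ and split every message into $D+1$ blocks of $D$ symbols. Retrieve block $j$ by a round with hub $j$, using independent arrays $(h_\bv)$ and $(s_\bv)$ in different rounds. Every block is decoded. The privacy and secrecy proofs of Section~\ref{sec:scheme} apply unchanged when $h$, $Q_n$ and $X$ denote the collections over all rounds, since these are still uniform under the same conditioning. Table~\ref{tab:cost} records the costs.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
hub & rounds & from server $n$ & from server $D+1$ & randomness \\
\hline
server $D+1$ & $1$ & $1$ & $KD$ & $\leq KD$ \\
server $n$ & $1$ & $K(D-1)-1$ & $K$ & $\leq K|\cP|$ \\
any other server & $D-1$ & $K$ & $K$ & $\leq K|\cP|$ \\
\hline
\end{tabular}
\caption{Symbols downloaded and shared per round, for a fixed dedicated server $n$.}
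\label{tab:cost}
\end{table}

Adding over the rounds,
\begin{align}
    d&=1+\big(K(D-1)-1\big)+(D-1)K=2K(D-1),\\
    c&=KD+DK=2KD,\\
    H(\cS)&\leq KD+DK\big(K(D-1)-1\big)=D(D-1)K^2=\frac{D-1}{D+1}K^2L.
\end{align}
Hence $\ell=\frac{D-1}{D}$. The total download is $Dd+c=2KD^2$, so $R=\frac{D+1}{2KD}$. This proves Theorem~\ref{thm2}. \hfill$\blacksquare$

\begin{example}
For $D=3$ and $K=2$, the rounds with hubs $1,2,3,4$ download $(3,2,2,2)$, $(2,3,2,2)$, $(2,2,3,2)$ and $(1,1,1,6)$ symbols from the four servers. The total is $(8,8,8,12)$ for $12$ message symbols, so $R=\frac13$ and $\ell=\frac23$.
\end{example}

\subsection{Proof of Remark~\ref{rem:better}}\label{sec:better}
When a hub sums over several partitions of one set, the first partition gives the total, so one sum can be omitted from each of the others. The user reconstructs the omitted sums, and feasibility is unaffected.

The central hub sums over $D$ partitions of $\cG$, so it can omit $D-1$ symbols. Section~\ref{sec:central} then has $d=1$ and $c=KD-D+1$, which gives \eqref{eq:better1}. A dedicated hub sums over $D-1$ partitions of its slice, so it can omit $D-2$ symbols instead of one. With both savings, Section~\ref{sec:sharing} has $d=2K(D-1)-(D-3)$ and $c=2KD-(D-1)$, which gives \eqref{eq:better2}. In both cases $c$ strictly decreases and $d$ does not increase, so the rate strictly increases. \hfill$\blacksquare$

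\section{Conclusion}\label{sec:conclusion}
Both HetDAPAC theorems of Meel and Ulukus follow from the identity \eqref{eq:key}. A central hub gives the rate $\frac{1}{K+1}$, and for $D\geq 3$ a rotating hub gives the rate $\frac{D+1}{2KD}$. Since privacy and secrecy do not depend on which sums are returned, each theorem needs only a list of sets and a count. Remark~\ref{rem:better} shows that $\frac{1}{K+1}$ is below the capacity when $D\geq 2$. We have proved no converse, and we leave open the capacity and the optimal trade-off between rate and load ratio.

\end{document}
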